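# Model-Free Adaptive Control for Global Regulation of Strictly Feasible Flows and Volumes in District Heating Systems with Bounded Pumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flow and storage volume regulation in district heating systems with several producers, meshed networks, pumped stand-alone tanks and bounded pumps. We give a decentralized adaptive controller that uses no inertia, friction or topology data and works for arbitrary positive gains. For smooth, strictly increasing and unbounded friction laws, it makes the desired operating point globally asymptotically stable whenever the steady-state pressures lie strictly inside the pump limits. No controller succeeds if they lie outside. The controller also keeps each producer's tank within capacity on the largest possible set of operating states, provided that the outlet flow stays strictly within the producer's range, the setpoint has an explicit clearance and the integrator is suitably initialized. This strengthens a local stability theorem of Machado, Cucuzzella, Pronk and Scherpen.

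## I. Introduction

District heating (DH) systems are moving from a single plant feeding a tree of pipes towards meshed networks with many heat sources and storage tanks [2]. Their pumps must hold prescribed flows and states of charge with limited pressure, local measurements and poor knowledge of the pipes.

For a *single* producer, pressure regulation was studied in [3], [4], and storage regulation in [5]. For *multiple* producers, volumes were regulated under flow constraints in [6], without pipe friction. Machado, Cucuzzella, Pronk and Scherpen [1] included friction and inertia, using the model of [7]. Their main theorem, which is the result closest to ours, gives *local* asymptotic stability under a decentralized adaptive backstepping controller. It requires unlimited pumps on every loop, quadratic friction and known inertia at the producers, a sensor on each tank outlet, nonzero producer flows and the absence of stand-alone tanks. The domain of attraction and the treatment of stand-alone tanks are left open there.

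Later work has taken other directions. Temperatures and volumes are regulated in [8], with the flows as inputs and without stand-alone tanks. The framework of [9] covers richer topologies and actuators, but neither storage volumes nor saturation. Saturated DH networks are globally stabilized in [10], for static hydraulics and under a tuning rule. Volume regulation is also related to PID control of mechanical systems. There, global results with bounded inputs [11], [12], and recent exact gain regions without input bounds [13], [14], tie the gains to bounds on the plant.

In this letter we remove the requirements of [1] listed above. For strictly increasing friction (Assumption 1) and strictly feasible setpoints (Assumption 2), we obtain *global* asymptotic stability with bounded pumps and arbitrary positive gains (Theorem 1). A pump that regulates a tank measures only its own flow and the tank's volume. Pumps are still needed at producers, consumers, stand-alone tanks and all but one tank outlet, but not on distribution loops. Under conditions on the demand, setpoint and initialization, the producers' tanks remain within capacity on the largest possible set (Proposition 3).

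The design uses back-calculation anti-windup [17] and the idea of adaptive low-gain integral control, developed for stable linear plants in [15], [16]. Adding a cross term to an energy function is also classical (cf. [11], [12]). The difficulty here is that a stand-alone tank is coupled to the whole network, while saturation removes the controller's damping and friction may have zero slope at the equilibrium. Proposition 2 overcomes this.

**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. A bar denotes a steady-state value. The projection onto $[u_j^-,u_j^+]$ is written $\operatorname{sat}_j$. Derivatives of locally Lipschitz functions of time are understood almost everywhere.

## II. Background and Problem Formulation

This section describes the hydraulic model and states the control objective.

### A. System model

As in [1], [7], the DH system is a connected graph of pipes, valves and pumps carrying incompressible water. Each tank is full, has uniform pressure, and holds a hot layer above a cold one. The independent flows are those through the chords of a spanning tree.

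A producer connected through a tank forms a separate hydraulic loop, with flow $q_{\mathrm{pr},i}$. The other chord flows form the vector $q_{\rm ch}$. A stand-alone tank lies on a pumped branch between the supply and return layers. This branch adds one chord, as a consumer does, and we orient it in the charging direction. Kirchhoff's laws give

$$
\begin{aligned}
J_{\rm ch}\dot q_{\rm ch}&=-\nabla P_{\rm ch}(q_{\rm ch})+E_{\rm ch}u_{\rm ch}, & y_{\rm ch}&=E_{\rm ch}^\top q_{\rm ch},\\
J_{\mathrm{pr},i}\dot q_{\mathrm{pr},i}&=-f_i(q_{\mathrm{pr},i})+u_{\mathrm{pr},i}, & i&=1,\dots,n_{\rm pr},\\
\dot V_{\rm sh}&=q_{\rm pr}-By_{\rm ch},\\
\dot V_{\mathrm{st},j}&=y_{\mathrm{ch},j}, & j&\in\mathcal V_{\rm st}.
\end{aligned}\tag{1}
$$

The inputs $u_{\rm ch}$ and $u_{\rm pr}$ are pump pressures. The matrix $E_{\rm ch}$ consists of distinct columns of the identity and selects the pumped chords. The set $\mathcal V_{\rm st}$ indexes the pumps of stand-alone tanks. The vectors $V_{\rm sh}$ and $V_{\rm st}$ contain the hot volumes of the producers' tanks and of the stand-alone tanks. Finally, $By_{\rm ch}$ lists the outlet flows of the producers' tanks, which are signed sums of pumped flows.

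**Assumption 1.** The matrix $J_{\rm ch}$ is symmetric positive definite and $J_{\mathrm{pr},i}>0$. The function $P_{\rm ch}$ is $C^2$ and strictly convex, with $P_{\rm ch}(q)/|q|\to\infty$ as $|q|\to\infty$. Each $f_i$ is an increasing $C^1$ bijection of $\mathbb R$.

**Remark 1.** If $F$ is the fundamental loop matrix of the network and $f_{\mathrm E,k}$ is the friction law of edge $k$, then
$$P_{\rm ch}(q)=\sum_k\int_0^{(F^\top q)_k}f_{\mathrm E,k}(a)\,da .$$
Since the chords are pipes, Assumption 1 holds if every pipe and valve law is an increasing $C^1$ bijection vanishing at zero. The model of [1] is the case $f_{\mathrm E,k}(a)=\theta_k|a|a$, $E_{\rm ch}=I$, $\mathcal V_{\rm st}=\emptyset$.

As in [1], we regard (1) as defined for all real volumes. Tank capacities are considered in Proposition 3.

### B. Problem formulation

From now on $j$ runs over all pumps. Pump $j$ carries the flow $y_j$ and has finite limits, $u_j^-\le u_j\le u_j^+$. Let $\mathcal V$ contain the pumps of the producer loops and of the stand-alone tanks, and let $V_j$ be the hot volume associated with $j\in\mathcal V$. The remaining pumps form the set $\mathcal F$. Given constant setpoints, we require

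$$
\lim_{t\to\infty}y_j=y_j^\star\quad(j\in\mathcal F),\qquad
\lim_{t\to\infty}V_j=V_j^\star\quad(j\in\mathcal V).\tag{2}
$$

Controller $j$ may use only its setpoint, its pump limits, $y_j$ and, if $j\in\mathcal V$, the volume $V_j$.

The setpoints determine the steady state. We have $\bar y_j=y_j^\star$ on $\mathcal F$, $\bar y_j=0$ on $\mathcal V_{\rm st}$ and $\bar q_{\rm pr}=B\bar y_{\rm ch}$. The vector $\bar q_{\rm ch}$ is the unique minimizer of $P_{\rm ch}$ subject to $E_{\rm ch}^\top q=\bar y_{\rm ch}$. The pressures are defined by $E_{\rm ch}\bar u_{\rm ch}=\nabla P_{\rm ch}(\bar q_{\rm ch})$ and $\bar u_{\mathrm{pr},i}=f_i(\bar q_{\mathrm{pr},i})$.

**Assumption 2 (strict feasibility).** There is $\delta>0$ such that $u_j^-+\delta\le\bar u_j\le u_j^+-\delta$ for every $j$.

Neither $\bar u$ nor $\delta$ is known to the controllers.

**Remark 2.** In the setting of [1], a short argument settles the domain of attraction. Put $v=q_{\rm ch}-q_{\rm ch}^\star$ and $e=V_{\rm sh}-V_{\rm sh}^\star$. Along the closed loop [1, (26), (27)], the positive definite quadratic storage functions of that paper satisfy, in its notation,
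$$\dot{\mathcal S}_{\rm ch}\le-v^\top N_{\rm ch}v,\qquad
\dot{\tilde H}=-z_{\rm pr}^\top N_{\rm pr}z_{\rm pr}-e^\top N_{\rm sh}e-e^\top Bv .$$
For large $k$, the derivative of $\tilde H+k\mathcal S_{\rm ch}$ is bounded above by a negative definite form in $(v,z_{\rm pr},e)$. If these variables vanish identically and all $\bar q_{\mathrm{pr},i}\ne0$, the closed-loop equations force the controller states to their equilibrium values. By LaSalle's principle, [1, Theorem 1] therefore holds globally. This argument still needs all the requirements listed in Section I.

## III. Flow and Volume Regulation Controller

We first identify an obstruction that shapes the design. We then introduce the controller, study the hydraulic subsystems separately, and combine them in Theorem 1.

The obstruction follows from a classical root-locus argument. It shows that a robustly regulating equilibrium cannot be exponentially stable for every inertia.

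**Proposition 1.** Consider $J\dot q=-\theta|q|q+u$, $\dot V=q-d$, with constant $d\neq0$. Let $\dot\xi=\varphi(\xi,q,V)$, $u=h(\xi,q,V)$ be a finite-dimensional controller that does not depend on $(J,\theta)$. Suppose that for $(J_0,\theta_0)$ the closed loop has an exponentially stable equilibrium, near which $\varphi$ and $h$ are $C^1$. Suppose also that its continuation to nearby $\theta$ satisfies $V=V^\star$. Then this equilibrium is unstable for $\theta=\theta_0$ and all sufficiently large $J$.

*Proof.* The equilibria do not depend on $J$. The Jacobian at $(J_0,\theta_0)$ is Hurwitz, so the continuation is $C^1$, with
$$\varphi(\xi(\theta),d,V^\star)=0,\qquad h(\xi(\theta),d,V^\star)=\theta|d|d .$$
Differentiation gives $\varphi_\xi\xi'=0$ and $h_\xi\xi'\ne0$, so $\varphi_\xi$ is singular. The characteristic polynomial of the closed loop, multiplied by $J$, is therefore
$$J\zeta^2\det(\zeta I-\varphi_\xi)+a_0(\zeta)=J\zeta^ka_1(\zeta)+a_0(\zeta),$$
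where $k\ge3$, $a_1(0)\neq0$, and $a_0,a_1$ do not depend on $J$. The Hurwitz property at $J_0$ gives $a_0(0)\ne0$.

Put $\zeta=J^{-1/k}\nu$. As $J\to\infty$, the polynomial converges locally uniformly to $a_1(0)\nu^k+a_0(0)$. Since $k\ge3$, this limit has a root with positive real part. By Rouché's theorem, so does the characteristic polynomial for large $J$. ∎

For $j\in\mathcal F$ we clip the PI controller of [1] and add an optional anti-windup term:

$$
\begin{aligned}
u_j&=\operatorname{sat}_j\big(x_j-N_j(y_j-y_j^\star)\big),\\
\dot x_j&=-K_j(y_j-y_j^\star)-A_j\big(x_j-\operatorname{sat}_j(x_j)\big).
\end{aligned}\tag{3}
$$

For $j\in\mathcal V$ we take

$$
u_j=\operatorname{sat}_j\big(x_j-N_jy_j-K_j(V_j-V_j^\star)\big),\qquad b_j:=u_j+N_jy_j-x_j,\tag{4}
$$

$$
\dot x_j=\frac{\psi_j(b_j)}{T_j},\qquad \dot T_j=\gamma_j\dot x_j^2,\qquad \psi_j(b):=\frac{|b|\,b}{|b|+\mu_j}.\tag{5}
$$

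Throughout, $N_j,K_j>0$, $A_j,\gamma_j,\mu_j\ge0$ and $T_j(0)>0$. For $\mu_j=0$ we set $\psi_j(b)=b$.

When the pump is unsaturated, $b_j=-K_j(V_j-V_j^\star)$. Thus (4), (5) is a PID-type law whose reset time $T_j$ grows while the integrator moves. A positive $\mu_j$ weakens the integral action near the equilibrium, which is how the design avoids the obstruction of Proposition 1.

Both the network and the collection of producer loops are *blocks* of the form

$$
J\dot q=-\nabla P(q)+Eu,\qquad y=E^\top q,\qquad \dot V_j=y_j-\bar y_j+w_j\quad(j\in\mathcal V),\tag{6}
$$

where $j$ is restricted to the pumps of the block, and $J$ and $P$ have the properties of $J_{\rm ch}$ and $P_{\rm ch}$. For the network, $w=0$. For the producers, $E=I$, $P(q)=\sum_i\int_0^{q_i}f_i$ and $w=-B(y_{\rm ch}-\bar y_{\rm ch})$.

For a block, define
$$v=q-\bar q,\quad \eta=E^\top v,\quad g=\nabla P(q)-\nabla P(\bar q),\quad \tilde u=u-\bar u,\quad e_j=V_j-V_j^\star,$$
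and
$$
\begin{aligned}
\tilde x_j&=x_j-\bar u_j, & p_j&=\tilde x_j &&(j\in\mathcal F),\\
\tilde x_j&=x_j-\bar u_j-N_j\bar y_j, & p_j&=\tilde x_j-K_je_j &&(j\in\mathcal V).
\end{aligned}
$$
Let $\sigma_j(a)=\operatorname{sat}_j(\bar u_j+a)-\bar u_j$ and $s_j=\sigma_j(p_j)$. The function $\sigma_j$ is nondecreasing and $1$-Lipschitz, and it is the identity on $[-\delta,\delta]$. In these variables,

$$
J\dot v=-g+E\tilde u,\qquad \tilde u_j=\sigma_j(p_j-N_j\eta_j),\qquad b_j=\tilde u_j+N_j\eta_j-\tilde x_j.\tag{7}
$$

The next estimate does not depend on the update law (5).

**Proposition 2.** Let Assumptions 1 and 2 hold. Consider a block (6) with (3) and (4), where $w$ is any continuous signal and the $x_j$, $j\in\mathcal V$, are any $C^1$ signals. There are an ellipsoid $\mathcal Z=\{v:v^\top Jv\le r_0\}$ with $r_0>0$, constants $c,C>0$, and a locally Lipschitz function $\mathcal H(v,e,\tilde x)$, all independent of these signals and of the initial state, such that:

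(a) $\mathcal Z$ is forward invariant, and $v$ enters it in finite time.

(b) $\mathcal H$ is positive definite and radially unbounded, and it is a quadratic form near the origin.

(c) While $v\in\mathcal Z$,
$$
\dot{\mathcal H}\le-cQ-\sum_{j\in\mathcal V}\big(b_j\dot x_j-C\dot x_j^2\big)+C|w|^2,\qquad Q:=v^\top g+|\eta|^2+|s|^2 .\tag{8}
$$

*Proof.* All constants below depend only on the plant, the setpoints, the pump limits and the gains $N_j,K_j$.

*Step 1: the ellipsoid.* Convexity gives
$$v^\top g\ge P(\bar q+v)-P(\bar q)-v^\top\nabla P(\bar q),$$
so $v^\top g/|v|\to\infty$ as $|v|\to\infty$. Since $\tilde u$ is bounded, there is $r_0>0$ such that
$$\tfrac{d}{dt}\tfrac12v^\top Jv=-v^\top g+\eta^\top\tilde u\le-1$$
whenever $v^\top Jv\ge r_0$. This proves (a). From here on, $v\in\mathcal Z$.

*Step 2: the energy balance.* Put $\omega_j=0$ for $j\in\mathcal F$. For $j\in\mathcal V$, put $\omega_j=\dot x_j-K_jw_j$ and $A_j=0$. Then, for every pump,
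$$\dot p_j=-K_j\eta_j+\omega_j-A_j(p_j-s_j).$$
Where $p_j\ne s_j$, the signal $s_j$ is locally constant. Elsewhere the last term vanishes and $|\dot s_j|\le|\dot p_j|$. Hence

$$|\dot s_j|\le K_j|\eta_j|+|\omega_j|.\tag{9}$$

Define
$$S=\tfrac12v^\top Jv+\sum_j\frac1{K_j}\int_0^{p_j}\sigma_j(a)\,da,\qquad \mathcal D=v^\top g+\eta^\top(s-\tilde u).$$
Using (7) and $s_j(p_j-s_j)\ge0$, we obtain

$$\dot S\le-\mathcal D+\sum_j s_j\omega_j/K_j.\tag{10}$$

*Step 3: what the dissipation controls.* Since $\sigma_j$ is nondecreasing and $1$-Lipschitz,
$$\eta_j(s_j-\tilde u_j)\ge(s_j-\tilde u_j)^2/N_j .$$
Moreover $g=Mv$, where $M=\int_0^1\nabla^2P(\bar q+av)\,da$ is symmetric, positive semidefinite and bounded on $\mathcal Z$. Thus $|g|^2\le\|M\|\,v^\top g$. It follows that

$$0\le v^\top g\le\mathcal D,\qquad |g|^2+|s-\tilde u|^2\le C_1\mathcal D.\tag{11}$$

In general $\mathcal D$ does not dominate $|\eta|^2$. We claim, however, that for every $\varepsilon>0$ there is $C_\varepsilon$ with

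$$|\eta|^2\le C_\varepsilon\mathcal D+\varepsilon|s|^2.\tag{12}$$

Fix $j$ and distinguish three cases.

- If $|s_j|\le\delta/2$, then $p_j=s_j$, and so $|s_j-\tilde u_j|\ge\min\{N_j|\eta_j|,\delta/2\}$. Since $\eta$ is bounded on $\mathcal Z$, this is at least a fixed positive multiple of $|\eta_j|$. By (11), $\eta_j^2$ is at most a constant times $\mathcal D$.
- If $|s_j|>\delta/2$ and $|v|^2\le\varepsilon\delta^2/4$, then $\eta_j^2\le|v|^2\le\varepsilon s_j^2$.
- Otherwise $v$ lies in the compact set $\{v\in\mathcal Z:|v|^2\ge\varepsilon\delta^2/4\}$. By strict convexity, $v^\top g$ has a positive minimum there. Hence $\eta_j^2$ is at most an $\varepsilon$-dependent constant times $\mathcal D$.

Summing over $j$ proves (12).

*Step 4: a cross term.* Let $\Lambda=(E^\top J^{-1}E)^{-1}$. By (7), $\Lambda\dot\eta=\tilde u-\Lambda E^\top J^{-1}g$. Young's inequality, (9) and (11) give
$$
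\begin{aligned}
\tfrac d{dt}\big(s^\top\Lambda\eta\big)
&=|s|^2-s^\top(s-\tilde u)-s^\top\Lambda E^\top J^{-1}g+\dot s^\top\Lambda\eta\\
&\ge\tfrac34|s|^2-C_2\big(\mathcal D+|\eta|^2+|\omega|^2\big).
\end{aligned}
$$
Applying (12) with $\varepsilon=1/(4C_2)$ yields

$$\tfrac d{dt}\big(s^\top\Lambda\eta\big)\ge\tfrac12|s|^2-C_3\big(\mathcal D+|\omega|^2\big).\tag{13}$$

*Step 5: the function $\mathcal H$.* Because $\int_0^{p_j}\sigma_j\ge s_j^2/2$, we can choose $\beta>0$ with $\beta C_3\le\frac12$ and with $\beta|s^\top\Lambda\eta|\le\frac12S$ at every state. Set
$$\mathcal H=S-\beta\,s^\top\Lambda\eta+\tfrac12\sum_{j\in\mathcal V}\tilde x_j^2 .$$
The variables $(v,p,(\tilde x_j)_{j\in\mathcal V})$ are linear coordinates for $(v,e,\tilde x)$. The function $S$ is positive definite and radially unbounded in $(v,p)$, and $s=p$ near the origin. This proves (b).

By (7), $\tilde x_j\dot x_j=(\tilde u_j+N_j\eta_j)\dot x_j-b_j\dot x_j$ for $j\in\mathcal V$. Combining this with (10) and (13),
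$$
\dot{\mathcal H}\le-\tfrac12\mathcal D-\tfrac\beta2|s|^2+\tfrac12|\omega|^2
+\sum_j\frac{s_j\omega_j}{K_j}+\sum_{j\in\mathcal V}(\tilde u_j+N_j\eta_j)\dot x_j-\sum_{j\in\mathcal V}b_j\dot x_j .
$$
By (11) and (12), $\frac12\mathcal D+\frac\beta2|s|^2\ge2cQ$ for some $c>0$. Since $|\tilde u_j|\le|s_j|+N_j|\eta_j|$, Young's inequality bounds the first two sums together by $cQ+C_4(|\omega|^2+\sum_{\mathcal V}\dot x_j^2)$. Finally, $\omega_j^2\le2\dot x_j^2+2K_j^2w_j^2$ on $\mathcal V$. This proves (8). ∎

We turn to the capacity $V^-\le V\le V^+$ of a producer's tank. Dropping indices, the loop is

$$J\dot q=-f(q)+u,\qquad\dot V=q-d(t).\tag{14}$$

The pump can sustain the flows between $q^-=f^{-1}(u^-)$ and $q^+=f^{-1}(u^+)$. Fix a demand range with $q^-<d^-\le d^+<q^+$, and define the braking volumes
$$
\ell^+(q)=J\int_{d^-}^{\max\{q,d^-\}}\frac{a-d^-}{f(a)-u^-}\,da,\qquad
\ell^-(q)=J\int_{\min\{q,d^+\}}^{d^+}\frac{d^+-a}{u^+-f(a)}\,da .
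$$
Both are $C^1$ and nonnegative, with $\ell^+$ nondecreasing and $\ell^-$ nonincreasing. Put $x^\pm=u^\pm+Nq^\pm$, $\rho=(x^+-x^-)/K$ and
$$\Omega=\big\{(q,V):\ q^-\le q\le q^+,\ \ V^-+\ell^-(q)\le V\le V^+-\ell^+(q)\big\}.$$
This is the familiar stopping-distance construction of a controlled invariant set (see [18] for background). The controller enforces it without knowing $J$, $f$ or $d^\pm$.

**Proposition 3.** Let Assumption 1 hold.

(a) Suppose that
$$V^-+\ell^-(q^-)+\rho\le V^\star\le V^+-\ell^+(q^+)-\rho.\tag{15}$$
Let $(q(0),V(0))\in\Omega$ and $x(0)\in[x^-,x^+]$; for example, $x(0)=u^-+Nq(0)$. Then, for every continuous $d(t)\in[d^-,d^+]$, the solution of (4), (5), (14) satisfies $(q,V)\in\Omega$ for all $t\ge0$. In particular, $V^-\le V\le V^+$.

(b) If $q(0)\in[q^-,q^+]$ and $(q(0),V(0))\notin\Omega$, then one of the constant demands $d^\pm$ forces $V$ out of $[V^-,V^+]$ for every measurable input $u(t)\in[u^-,u^+]$.

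*Proof.* (a) We have $\dot q\le0$ for $q\ge q^+$ and $\dot q\ge0$ for $q\le q^-$, so $q$ stays in $[q^-,q^+]$. Hence $u+Nq\in[x^-,x^+]$. Since $\dot x$ has the sign of $u+Nq-x$, the state $x$ stays in $[x^-,x^+]$.

Suppose that $V+\ell^+(q)\ge V^+$ at some time. Then (15) gives $V-V^\star\ge\rho$, so
$$x-Nq-K(V-V^\star)\le x^+-Nq^--K\rho=u^-.$$
Thus $u=u^-$, and
$$\tfrac d{dt}\big(V+\ell^+(q)\big)=\min\{q,d^-\}-d\le0 .$$
Hence $V+\ell^+(q)$ never exceeds $V^+$. In the same way, $V-\ell^-(q)\le V^-$ forces $u=u^+$, and then $\frac d{dt}(V-\ell^-(q))=\max\{q,d^+\}-d\ge0$.

(b) Suppose that $V(0)+\ell^+(q(0))>V^+$; the other case is symmetric. If $q(0)\le d^-$, then $V(0)>V^+$ already. Otherwise take $d\equiv d^-$. As long as $q\ge d^-$,
$$\tfrac d{dt}\big(V+\ell^+(q)\big)=\frac{(q-d^-)(u-u^-)}{f(q)-u^-}\ge0 .$$
If $q$ reaches $d^-$, then $V>V^+$ at the first such time. If it does not, and $V\le V^+$ for all time, then $\int_0^\infty(q-d^-)\,dt<\infty$. In that case $\ell^+(q(t_k))\to0$ along some sequence, which contradicts $V+\ell^+(q)\ge V(0)+\ell^+(q(0))>V^+$. ∎

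We can now treat the whole system. Let $z$ collect the errors $(v,e,\tilde x)$ of both blocks, and let $T=(T_j)_{j\in\mathcal V}$. Every point $(0,T)$ is an equilibrium. We call $z=0$ *globally asymptotically stable* if each of these equilibria is Lyapunov stable and every solution is bounded with $z\to0$. Only the convergence rates will use the condition

$$\nabla^2P_{\rm ch}(\bar q_{\rm ch})+E_{\rm ch}E_{\rm ch}^\top>0,\tag{16}$$

which is automatic in the setting of [1].

**Theorem 1.** Let Assumptions 1 and 2 hold, and consider (1) in closed loop with (3)–(5), for arbitrary $N_j,K_j>0$ and $A_j\ge0$.

(i) For any $\gamma_j>0$ and $\mu_j\ge0$, every solution with $T_j(0)>0$ exists for all $t\ge0$, is bounded and respects the pump limits. Moreover $z\to0$, so (2) holds, and each $T_j$ has a finite limit.

(ii) For any $\gamma_j>0$ and $\mu_j>0$, the point $z=0$ is globally asymptotically stable. If (16) holds, every solution satisfies $|z(t)|=O(1/t)$.

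(iii) There is $T^\star>0$, depending only on the plant, the setpoints, the pump limits and $N_j,K_j$, such that the non-adaptive controller with $\gamma_j=\mu_j=0$ and fixed $T_j\ge T^\star$ makes $z=0$ globally asymptotically stable. If (16) holds, $z=0$ is also locally exponentially stable.

*Proof.* The closed-loop vector field is locally Lipschitz for $T_j>0$, and each $T_j$ is nondecreasing. The inputs respect their limits by construction, so the flows are bounded by Step 1 of the proof of Proposition 2. Hence $\dot V_j$ is bounded, $|\dot x_j|$ grows at most linearly in $|x_j|$, and $\dot T_j$ is bounded on bounded time intervals. Solutions therefore exist for all $t\ge0$.

Apply Proposition 2 to both blocks, with common constants $c,C$. The network has $w=0$. The producers have $|w|^2=|B\eta_{\rm ch}|^2\le\|B\|^2Q_{\rm ch}$. Choose $\lambda>0$ with $\lambda C\|B\|^2\le c/2$, and put
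$$\mathcal H=\mathcal H_{\rm ch}+\lambda\mathcal H_{\rm pr},\qquad T^\star=2C .$$
Let $\lambda_j=1$ for stand-alone tanks and $\lambda_j=\lambda$ for producers. Once both flow errors lie in their ellipsoids, which happens in finite time, (8) gives

$$
\dot{\mathcal H}\le-R-\tfrac12\sum_{j\in\mathcal V}\lambda_j\big(b_j\dot x_j-T^\star\dot x_j^2\big),\qquad
R:=\tfrac c2Q_{\rm ch}+\lambda cQ_{\rm pr}+\tfrac12\sum_{j\in\mathcal V}\lambda_jb_j\dot x_j .\tag{17}
$$

By (5),

$$
0\le T_j\dot x_j^2\le b_j\dot x_j,\qquad\text{and}\qquad T_j\dot x_j^2\le\frac{|b_j|}{\mu_j}\,b_j\dot x_j\quad\text{if }\mu_j>0.\tag{18}
$$

In particular, $R$ is a continuous function of the state and all its terms are nonnegative.

(i) Define
$$\mathcal W=\mathcal H+\sum_{j\in\mathcal V}\frac{\lambda_j}{4\gamma_j}(T_j-T^\star)^2 .$$
By (18), the derivative of the $j$th added term is
$$\tfrac12\lambda_j(T_j-T^\star)\dot x_j^2\le\tfrac12\lambda_j\big(b_j\dot x_j-T^\star\dot x_j^2\big).$$
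Hence $\dot{\mathcal W}\le-R$ after a finite time. It follows that $z$ and $T$ are bounded and that $R$ is integrable. Being monotone, each $T_j$ converges.

The state remains in a compact set on which $T_j\ge T_j(0)$, so its derivative is bounded and $R$ is uniformly continuous in time. An integrable, uniformly continuous function tends to zero (Barbalat's lemma [19, Lemma 8.2]), so $R\to0$.

In each block we therefore have $v^\top g\to0$ and $s\to0$. These imply $v\to0$ and $p\to0$, and then $\tilde u\to0$ by (7). Also $b_j\psi_j(b_j)/T_j\to0$ with $T_j$ bounded, so $b_j\to0$. For $j\in\mathcal V$ we conclude that
$$\tilde x_j=\tilde u_j+N_j\eta_j-b_j\to0,\qquad e_j=(\tilde x_j-p_j)/K_j\to0 .$$
For $j\in\mathcal F$ we have $\tilde x_j=p_j\to0$. Thus $z\to0$.

(ii) Fix $T_0>0$ and consider solutions with all $T_j(0)\ge T_0$. Let $\mathcal U$ be a neighborhood of $z=0$ on which both flow errors lie in their ellipsoids and $|b_j|\le\mu_jT_0/T^\star$ for all $j\in\mathcal V$. On $\mathcal U$, the last inequality in (18) gives $T^\star\dot x_j^2\le b_j\dot x_j$. Hence (17) yields

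$$\dot{\mathcal H}\le-R.\tag{19}$$

Small sublevel sets of $\mathcal H$ lie in $\mathcal U$ and are therefore forward invariant. For a solution starting in such a set, (18) and (19) also give
$$0\le T_j(t)-T_j(0)\le\frac{\gamma_j}{T_0}\int_0^\infty b_j\dot x_j\,dt\le\frac{2\gamma_j}{\lambda_jT_0}\,\mathcal H(z(0)).$$
Since $T_0$ is arbitrary, every equilibrium $(0,T)$ is Lyapunov stable. Together with (i), this proves global asymptotic stability.

For the rate, note that near $z=0$ we have $s=p$ and $b_j=-K_je_j$, and that $(v,p,e)$ are linear coordinates for $z$. Under (16), $Q_{\rm ch}+Q_{\rm pr}$ dominates a positive multiple of $|v|^2+|p|^2$ there. Since $T$ is bounded along a given solution, $b_j\dot x_j$ dominates a positive multiple of $|e_j|^3$. Thus $R\ge c_1|z|^3$ for large $t$, with $c_1>0$. By (19) and Proposition 2(b), $\dot{\mathcal H}\le-c_2\mathcal H^{3/2}$ for some $c_2>0$. Hence $\mathcal H=O(t^{-2})$ and $|z|=O(1/t)$.

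(iii) If $T_j\ge T^\star$, then (18) gives $T^\star\dot x_j^2\le b_j\dot x_j$ everywhere. Hence (19) holds whenever the flow errors lie in their ellipsoids. This proves stability and boundedness, and convergence follows as in (i). Near $z=0$ we now have $b_j\dot x_j=K_j^2e_j^2/T_j$. Under (16), this gives $\dot{\mathcal H}\le-c_3\mathcal H$ there for some $c_3>0$, which proves exponential stability. ∎

**Remark 3.** Apart from its boundary case, Assumption 2 is necessary for any controller. Suppose that some inputs within the limits achieve (2). The flows and their derivatives are bounded, so Barbalat's lemma gives $\dot V_j\to0$, and hence $\eta\to0$ in both blocks. The identity $\frac d{dt}\frac12v^\top Jv=-v^\top g+\eta^\top\tilde u$ then gives $v\to0$. Averaging $J\dot v=-g+E\tilde u$ shows that the time average of $u$ tends to $\bar u$. Therefore $u_j^-\le\bar u_j\le u_j^+$.

**Remark 4.** Theorem 1 allows an idle producer if its pump range contains $f_i(0)$ in its interior. For an active producer with quadratic friction, the coefficient estimated in [1] is still recovered, since $u_{\mathrm{pr},i}/(|q_{\mathrm{pr},i}|q_{\mathrm{pr},i})\to\theta_i$. By Proposition 1, the threshold $T^\star$ in (iii) cannot be made independent of the inertia.

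**Remark 5.** Proposition 3 applies to the closed loop with $d=(By_{\rm ch})_i$ for as long as this flow stays in $[d^-,d^+]$, even while consumers change their setpoints. If $f(0)=0$ and $u^-\ge0$, it also excludes reversal of the producer's flow.

## IV. Numerical Example

We evaluate Proposition 3 in closed form for a tank with $V^-=0$ and $V^+=1000\ \mathrm m^3$, the size used in [1]. The remaining values are illustrative and in SI units. Let $J=10^6$, $f(q)=10^7|q|q$ and $u\in[0,4\cdot10^5]$, so that $q^-=0$ and $q^+=0.2$. Let the outlet flow vary in $[0.02,0.18]$. Then
$$\ell^+(q^+)=0.1(\ln10-0.9)<0.15,\qquad \ell^-(q^-)=0.1(0.95\ln1.9-0.05\ln10)<0.05 .$$

With $N=K=10^5$ we obtain $\rho=4.2$, so (15) holds for every setpoint between $4.3$ and $995.6\ \mathrm m^3$. Take $x(0)=Nq(0)$, any initial flow in $[0,0.2]$ and any initial volume between $0.05$ and $999.85\ \mathrm m^3$. The hot volume then stays within capacity and the flow never reverses, whatever the values of $\gamma$, $\mu$ and $T(0)$.

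## V. Conclusions

For strictly increasing friction and strictly feasible setpoints, the flows and volumes of a multi-producer DH system can be globally stabilized by decentralized control of bounded pumps, with no hydraulic model and no tuning condition. The result covers pumped stand-alone tanks and distribution loops without pumps. Under the conditions of Proposition 3, the producers' tanks also remain within capacity on the largest possible set.

Three limitations remain. We have not proved a capacity guarantee for stand-alone tanks. The reset times never decrease, so persistent noise would gradually slow the integral action. Finally, pumps are modeled as bounded pressure sources, and the pump dynamics and control valves of [9] are not covered.
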